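\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\A{\mathcal{A}}
\def\relu{\mathrm{ReLU}}
\def\dist{\mathrm{dist}}

\title{Identification of probability measures by finitely many neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\'Smieja et al.\ showed that a probability measure with finite mean is determined by the expected responses of all ReLU neurons. We prove a version of this theorem for layers of finite width. For every such measure $\mu$ on $\R^D$ and every curve $\Gamma$ of length $L$ there are $N$ neurons such that any probability measure with the same $N$ responses lies within Wasserstein distance $C_D(\int\dist(x,\Gamma)\,d\mu+L\log^6N/N)$ of $\mu$. Up to logarithms, this gives accuracy $N^{-1/D}$ for every compactly supported measure and $N^{-1/s}$ for measures of dimension $s\ge1$. It also gives a single layer which determines every incomplete data point with bounded observed part and $s$ missing attributes to accuracy $N^{-1/s}$. No activation function allows better exponents.
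\end{abstract}

\section{Introduction}

A data point with missing attributes is naturally described by a probability measure on its possible completions. \'Smieja, Struski, Tabor, Zieli\'nski and Spurek \cite{smieja} feed such a measure to a neural network by averaging each neuron of the first layer over it. Their main theorem \cite[Theorem 4.1]{smieja} says that two measures with finite first moments are equal if \emph{all} ReLU neurons respond to them equally. It gives no guarantee for an actual layer, which has finitely many neurons.

In this paper, we estimate how accurately a measure $\mu$ is determined by $N$ responses. We place the kinks of the neurons at random, at several scales, near the mass of $\mu$ and near a curve which approximates it (Section \ref{sec:layer}). We prove that every measure $\nu$ with the same responses is then close to $\mu$ in the Wasserstein distance. The error is of the order of the mean distance from $\mu$ to the curve plus, up to logarithms, the length of the curve divided by $N$ (Section \ref{sec:theory}). Letting $N\to\infty$ recovers the theorem of \cite{smieja} under its original assumptions.

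The estimate needs no densities, and nothing is assumed about $\nu$ beyond a finite first moment. The resulting rate is governed by the intrinsic dimension of $\mu$, and its exponent is optimal in every dimension $s\geq 1$. One layer can serve a whole family of measures, such as the incomplete points in the model of \cite{smieja}. If $\mu$ is an unknown measure on a ball, a suitable layer can be chosen from one preliminary batch of responses (Section \ref{sec:app}).

\section{Related work}

The identification property of ReLU is equivalent to the fact that a measure is determined by its lift zonoid \cite{km}. The closest quantitative version is due to Park et al.\ \cite{park}. For two measures on the unit ball, they bound the Wasserstein distance by the power $2/(D+3)$ of the largest difference of responses, taken over a continuum of neurons. Passing to a grid of $N$ neurons by Lipschitz continuity turns this into accuracy $N^{-2/(D(D+3))}$. Quantitative Cram\'er--Wold theorems \cite{bg,nws} also use infinitely many measurements. Gardner et al.\ \cite{gkm} give rates for recovering a measure on the sphere from finitely many noisy values of its cosine transform.

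Amir et al.\ \cite{amir} show that finitely many analytic neurons separate measures with a bounded number of atoms from each other, and that ReLU neurons do not. Indyk and Price \cite{ip} study recovery in the Wasserstein distance from linear measurements which are not required to be neurons.

By duality, our question concerns approximation of Lipschitz functions. Fixed neurons attain the rate $N^{-1/D}$ in $L^2$ \cite{petrushev,lmx}. This controls $\mu-\nu$ only through the $L^2$ norm of its density, so it excludes singular $\mu$ and $\nu$. Uniform approximation by random neurons is studied in \cite{ss}. The uniform rate $N^{-1/D}$ is known when the neurons depend on the approximated function \cite{yz}. That does not apply here, because the layer is chosen before $\nu$, and hence before the test function. To our knowledge, the optimal exponent against arbitrary $\nu$ was not known in general dimension.

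Several ingredients of our proof are borrowed. Tent functions appear in the proof in \cite{smieja}. Sparsification by sampling is Maurey's method \cite{pisier}, and our use of it follows margin bounds \cite{sfbl} and compressed sensing \cite{rv}. Importance sampling of features is studied in \cite{bach}. The multiscale treatment of Lipschitz functions follows Dudley \cite{dudley} and Whitney's extension, and the ridge representation is of ridgelet type \cite{candes}. The trade-off between distance and length is the average distance problem of \cite{bos}.

\section{Layer fitted to a measure}\label{sec:layer}

In this section we fix the notation and construct the layer. We write $a\lesssim b$ for $a\le Cb$. Until Section \ref{sec:app}, and in the appendix, all constants and the meaning of ``large $N$'' depend only on $D$.

\textbf{Generalized responses.} Let $\P$ be the set of Borel probability measures on $\R^D$ with $\int\|x\|\,d\mu<\infty$. For a function $f$ we put $f(\mu)=\int f\,d\mu$. The Wasserstein distance is
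$$
W(\mu,\nu)=\sup_{f\ 1\text{-Lipschitz}}\big(f(\mu)-f(\nu)\big)=\min_{\Pi}\int\|x-y\|\,d\Pi(x,y),
$$
where $\Pi$ runs over the couplings of $\mu$ and $\nu$. A \emph{layer} of width $N$ is a list of $N$ neurons $\relu_{w,b}(x)=\max(w^Tx+b,0)$ with $\|w\|=1$. Its \emph{discrepancy} $\delta(\mu,\nu)$ is the maximum of $|\relu_{w,b}(\mu)-\relu_{w,b}(\nu)|$ over these neurons.

\textbf{Tents.} Let $Z=S^{D-1}\times\R$. We write its points as $z=(\theta,\beta)$ and put $dz=d\theta\,d\beta$, where $d\theta$ is the uniform probability measure. For $T(t)=\max(1-|t|,0)$ and $\ell>0$ define $T_{\ell,z}(x)=T((\theta^Tx-\beta)/\ell)$. A tent is made of three neurons:
\begin{equation}\label{eq:tent}
T_{\ell,z}=\ell^{-1}\big(\relu_{\theta,\ell-\beta}-2\,\relu_{\theta,-\beta}+\relu_{\theta,-\ell-\beta}\big).
\end{equation}

\textbf{Profiles.} Let $\kappa_\ell(t)=\ell/(\pi(\ell^2+t^2))$ be the Cauchy density. The \emph{profile} of a finite measure $\mu$ at scale $\ell$ is
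$$
p_\ell[\mu](z)=\int\kappa_\ell(\beta-\theta^Tx)\,d\mu(x).
$$
Its integral over $Z$ equals the mass of $\mu$, and
\begin{equation}\label{eq:dom}
T_{\ell,z}(\mu)\le2\pi\ell\,p_\ell[\mu](z).
\end{equation}

\textbf{Curves and families.} A \emph{curve of length} $L>0$ is a $1$-Lipschitz map $\Gamma:[0,L]\to\R^D$. We write $\sigma_\Gamma$ for the image of the uniform distribution on $[0,L]$, and $d_\Gamma(x)$ for the distance from $x$ to the image of $\Gamma$.

Fix $L$, a large $N$ and $\varepsilon\in[L/N,L]$. Let $\A$ be a nonempty family of pairs $(\mu,\Gamma)$, where $\mu\in\P$ and $\Gamma$ is a curve of length $L$ with $\|\Gamma(0)\|\le L$. Put
\begin{equation}\label{eq:K}
E_\ell(z)=\sup_{(\mu,\Gamma)\in\A}p_\ell[\mu+\sigma_\Gamma](z),\qquad K=\int_ZE_\varepsilon(z)\,dz,
\end{equation}
and assume $K<\infty$. The function $E_\ell$ is bounded and lower semicontinuous. We always have $K\ge2$, with equality when $\A$ consists of one pair. For $\ell>\varepsilon$, the identity $\kappa_\ell=\kappa_\varepsilon*\kappa_{\ell-\varepsilon}$ gives $\int E_\ell\le K$.

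\textbf{Network architecture.} Let $\ell_j=2^{-j}L$ for $j=0,\dots,n$, where $n$ is determined by $\varepsilon\le\ell_n<2\varepsilon$. Let $m=\lfloor(N-2D)/(3n+3)\rfloor$. Then $n\le\log_2N$ and $m\gtrsim N/\log N$. The layer is built in two steps:
\begin{enumerate}
\item \emph{Tent neurons.} For each $j$ draw $m$ independent points $z$ from the density $q_j=E_{\ell_j}/\int E_{\ell_j}$, and include the three neurons of each $T_{\ell_j,z}$.
\item \emph{Outer neurons.} Include $\max(\pm x_i-2L,0)$ for $i=1,\dots,D$.
\end{enumerate}
Its width is at most $N$, and
\begin{equation}\label{eq:env}
p_{\ell_j}[\mu+\sigma_\Gamma]\le Kq_j\quad\text{for all }(\mu,\Gamma)\in\A .
\end{equation}
For one pair, the first step amounts to drawing a uniform direction $\theta$ and a point $x$ from $(\mu+\sigma_\Gamma)/2$, and centering the tent at $\theta^Tx$ plus Cauchy noise of scale $\ell_j$.

\section{Theoretical analysis}\label{sec:theory}

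How far from $\mu$ can a measure be if the layer does not tell the two apart? Our main result is the following bound.

\begin{theorem}\label{thm:main}
Let $\mu\in\P$, let $\Gamma$ be a curve of length $L$, and let $N$ be large. There is a layer of width at most $N$ such that every $\nu\in\P$ satisfies
$$
W(\mu,\nu)\lesssim\int d_\Gamma\,d\mu+\frac{L\log^6N}{N}+N\delta(\mu,\nu).
$$
\end{theorem}

This contains \cite[Theorem 4.1]{smieja}. Indeed, if all responses agree, then $N\to\infty$ gives $W(\mu,\nu)\lesssim\int d_\Gamma\,d\mu$. Take for $\Gamma$ a polygon through the first $k$ points of a dense sequence. The integral tends to zero by dominated convergence, so $\mu=\nu$.

Theorem \ref{thm:main} follows from the next theorem by moving the origin to $\Gamma(0)$ and taking $\A=\{(\mu,\Gamma)\}$ and $\varepsilon=L/N$.

\begin{theorem}\label{thm:family}
Let $L,N,\varepsilon,\A,K$ be as in Section \ref{sec:layer}. With probability $1-O(\log^2N/N)$, the layer constructed there satisfies
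$$
W(\mu,\nu)\lesssim\int d_\Gamma\,d\mu+\varepsilon+\frac{KL\log^6N}{N}+\frac{KL}{\varepsilon}\,\delta(\mu,\nu)
$$
simultaneously for all $(\mu,\Gamma)\in\A$ and all $\nu\in\P$.
\end{theorem}

The main step is to pass from the sampled tents to all tents. We write $\mu-\nu$ as an average of differences of two point masses, taken along an optimal coupling, and sparsify this average. Tents are nonnegative, so the variance of the sparsification is controlled by the profile of $\mu$ and by the quantities being estimated. This is why nothing has to be known about $\nu$.

\begin{proposition}\label{prop:sample}
Let $\ell>0$ and $m\ge2$, and let $z_1,\dots,z_m$ be drawn independently from a probability density $q$ on $Z$. With probability at least $1-1/m$ the following holds for all $\mu,\nu\in\P$ and all $A,B,\eta\ge0$. Put $u(z)=T_{\ell,z}(\mu)-T_{\ell,z}(\nu)$ and suppose that
$$
T_{\ell,z}(\mu)\le A\ell q(z)\ \text{ for all }z,\qquad |u(z_i)|\le\eta\ \text{ for all }i.
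$$
Then every $\gamma\in L^2(Z)$ with $|\gamma|\le Bq$ satisfies
$$
\int_Z|\gamma u|\,dz\lesssim\|\gamma\|_2\sqrt{\frac{A\,W(\mu,\nu)\log^3m}{m}}+B\Big(\frac{\log^3m}{m}+\eta\Big).
$$
\end{proposition}

\begin{proof}
We write $q(Y)=\int_Yq\,dz$.

\emph{Step 1: the event.} For $1\le k\le m$ let $\mathcal C_k$ be the class of sets
$$
\Big\{z:\Big|\sum_{i=1}^{2k}c_iT_{\ell,z}(x_i)\Big|>a\sqrt{q(z)}+a'\Big\},\qquad x_i\in\R^D,\quad c_i,a,a'\in\R .
$$
We count the subsets which $\mathcal C_k$ cuts out of $2m$ given points of $Z$. Recall that $M$ affine functions on $\R^p$ have at most $(2M+1)^p$ sign patterns. For each $i$, the positions of the $2m$ numbers $\theta^Tx_i-\beta$ relative to $-\ell,0,\ell$ can therefore be chosen in at most $(12m+1)^D$ ways. Once these positions are fixed, membership of the $2m$ points is decided by the signs of $4m$ linear functions of the $2k(D+1)+2$ variables $c_i,\,c_ix_i,\,a,\,a'$. Hence there are at most $m^{Ck}$ subsets.

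We use the $\varepsilon$-net theorem \cite{behw} in the following form. Suppose that a class of sets with a Borel parametrization cuts at most $H$ subsets out of any $2m$ points, and that $\tau m\ge8$. Then the probability that some member of measure greater than $\tau$ contains none of $m$ independent samples is at most $2H\,2^{-\tau m/2}$. For $\tau=C'k\log m/m$ with $C'$ large, this is at most $m^{-2}$. Thus, with probability at least $1-1/m$,
\begin{equation}\label{eq:net}
q(Y)\lesssim\frac{k\log m}{m}\quad\text{for all $k\le m$ and all $Y\in\mathcal C_k$ containing no $z_i$.}
\end{equation}
We fix a sample satisfying \eqref{eq:net}.

\emph{Step 2: sparsification.} We may assume that $W=W(\mu,\nu)>0$. Let $\Pi$ be an optimal coupling and put
$$
\omega(x,y)=\min(1,\|x-y\|/\ell),\qquad\rho=\int\omega\,d\Pi\le\min(1,W/\ell).
$$
Draw $(x,y)$ from the probability measure $\omega\Pi/\rho$ and set
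$$
X(z)=\rho\,\frac{T_{\ell,z}(x)-T_{\ell,z}(y)}{\omega(x,y)} .
$$
Then $\mathbb EX(z)=u(z)$. Since $|T_{\ell,z}(x)-T_{\ell,z}(y)|\le\omega(x,y)$, we have $|X|\le1$ and
\begin{align*}
\mathbb EX(z)^2&\le\rho\int|T_{\ell,z}(x)-T_{\ell,z}(y)|\,d\Pi\le\rho\big(T_{\ell,z}(\mu)+T_{\ell,z}(\nu)\big)\\
&=\rho\big(2T_{\ell,z}(\mu)-u(z)\big)\le2AWq(z)+|u(z)| .
\end{align*}
Let $v$ be the mean of $k$ independent copies of $X$, and let $t=\log(8m)$. By Bernstein's inequality, for each $z$ we have
$|v(z)-u(z)|\le\sqrt{2t\,\mathbb EX(z)^2/k}+4t/(3k)$ with probability at least $1-1/(4m)$. As $\sqrt{2t|u|/k}\le|u|/2+t/k$, this implies
\begin{equation}\label{eq:bern}
|v(z)-u(z)|\le\tfrac12|u(z)|+s_k(z),\qquad s_k(z)=2\sqrt{\frac{AWt\,q(z)}{k}}+\frac{3t}{k}.
\end{equation}

Let $U_k=\{z:|u(z)|>4s_k(z)+3\eta\}$. With probability at least $3/4$, \eqref{eq:bern} holds at all the points $z_i$. By Markov's inequality, with probability at least $3/4$ it holds on a part of $U_k$ of measure at least $q(U_k)/2$. Fix $v$ with both properties. The set
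$$
Y=\{z:|v(z)|>s_k(z)+3\eta/2\}
$$
belongs to $\mathcal C_k$ and contains no $z_i$. It contains every point of $U_k$ at which \eqref{eq:bern} holds. So \eqref{eq:net} gives $q(U_k)\lesssim k\log m/m$.

\emph{Step 3: integration.} Let $k$ run over $1,2,4,\dots,k_*$, where $m/2<k_*\le m$. The sets $U_k$ increase with $k$, and $U_1$ is empty because $|u|\le1$. Hence the sets $V_k=U_{2k}\setminus U_k$ for $k<k_*$, together with $V_{k_*}=Z\setminus U_{k_*}$, partition $Z$. In all cases $q(V_k)\lesssim k\log m/m$, and $|u|\le4s_k+3\eta$ on $V_k$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_{V_k}|\gamma u|&\lesssim\|\gamma\|_{L^2(V_k)}\sqrt{\frac{AWt\,q(V_k)}{k}}+B\Big(\frac tk+\eta\Big)q(V_k)\\
&\lesssim\|\gamma\|_{L^2(V_k)}\sqrt{\frac{AW\log^2m}{m}}+\frac{B\log^2m}{m}+B\eta\,q(V_k).
\end{align*}
We sum over the $O(\log m)$ values of $k$, using $\sum_k\|\gamma\|_{L^2(V_k)}\lesssim\|\gamma\|_2\sqrt{\log m}$.
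\end{proof}

We also need to write test functions in terms of tents. Given $\Gamma$, call $h$ \emph{admissible} if $h=\sum_{j=0}^nh_j$, where $h_j$ is smooth, vanishes where $d_\Gamma>3\ell_j$, and satisfies $|\partial^\alpha h_j|\le\ell_j^{1-|\alpha|}$ for $|\alpha|\le D+3$. The following is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:ridge}
For every admissible $h$ there are functions $\gamma_0,\dots,\gamma_n$ on $Z$ such that
$$
\sup_x\Big|h(x)-\sum_{j=0}^n\int_Z\gamma_j(z)T_{\ell_j,z}(x)\,dz\Big|\lesssim\varepsilon,\qquad
\|\gamma_j\|_2^2\lesssim L,\qquad|\gamma_j|\lesssim L\,p_{\ell_j}[\sigma_\Gamma].
$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:family}]
With probability at least $1-(n+1)/m$, the conclusion of Proposition \ref{prop:sample} holds for each of the pairs $(\ell_j,q_j)$. Assume this, and fix $(\mu,\Gamma)\in\A$ and $\nu\in\P$. Write $W=W(\mu,\nu)$, $\delta=\delta(\mu,\nu)$, $d=d_\Gamma$ and
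$$
\Delta=\frac{KL\log^6N}{N},\qquad I=\sup_{h\text{ admissible}}|h(\mu)-h(\nu)| .
$$

\emph{Step 1: admissible functions.} We apply Proposition \ref{prop:sample} to each function $\gamma_j$ of Proposition \ref{prop:ridge}. By \eqref{eq:tent}, \eqref{eq:dom} and \eqref{eq:env}, we may take $\eta=4\delta/\ell_j$, $A=2\pi K$ and $B\lesssim KL$. We sum over $j$, using Fubini's theorem, $\sum_j1/\ell_j\le2/\varepsilon$ and $(n+1)^2KL\log^3m/m\lesssim\Delta$. This gives
\begin{equation}\label{eq:I}
I\lesssim\varepsilon+\sqrt{W\Delta}+\Delta+KL\delta/\varepsilon .
\end{equation}

\emph{Step 2: Lipschitz functions.} Fix a smooth probability density $\zeta$ supported in the unit ball. Let $\zeta_j=\ell_j^{-D}\zeta(\cdot/\ell_j)$ and $\chi_j=\mathbf 1_{\{d\le2\ell_j\}}*\zeta_j$. Then $0\le\chi_j\le1$, with $\chi_j=1$ where $d\le\ell_j$ and $\chi_j=0$ where $d>3\ell_j$. Also $|\partial^\alpha\chi_j|\lesssim\ell_j^{-|\alpha|}$ for $|\alpha|\le D+3$.

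Let $f$ be $1$-Lipschitz with $f(\Gamma(0))=0$, so that $|f|\le L+d$. Put $f_j=f*\zeta_j$ and $f_{-1}=0$. We have $|f-f_j|\le\ell_j$, and $|\partial^\alpha f_j|\lesssim\ell_j^{1-|\alpha|}$ for $1\le|\alpha|\le D+3$. Hence $h=\sum_{j=0}^n\chi_j(f_j-f_{j-1})$ becomes admissible after division by a constant. Moreover,
$$
f-h=(f-f_n)+\sum_{j=0}^n(1-\chi_j)(f_j-f_{j-1}).
$$
The $j$-th summand vanishes unless $\ell_j<d$. In that case its absolute value is at most $3\ell_j$ for $j\ge1$, and at most $2L+d\le3d$ for $j=0$. Thus $|f-h|\lesssim\varepsilon+d$. Taking the supremum over $f$, we get
\begin{equation}\label{eq:W}
W\lesssim I+\varepsilon+d(\mu)+d(\nu),
\end{equation}
where $d(\mu)=\int d_\Gamma\,d\mu$.

\emph{Step 3: the distance from $\nu$ to the curve.} Put
$$
e(x)=\sum_{j=0}^n\ell_j(1-\chi_j(x))+\sum_{i=1}^D\max(|x_i|-2L,0).
$$
We claim that $e\lesssim d\lesssim\varepsilon+e$. The first sum is at most $2d$. Each term of the second is at most $d$, since the curve lies in $[-2L,2L]^D$. This proves the first inequality.

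For the second, suppose that $d(x)>6\varepsilon$. The largest $\ell_j$ with $3\ell_j<d(x)$ is at least $\min(d(x)/6,L)$, and it satisfies $\chi_j(x)=0$. So $e(x)\gtrsim\min(d(x),L)$, which settles the case $d(x)\le L$. If $d(x)>L$, then $L\lesssim e(x)$ and $d(x)\le\|x\|+L\le e(x)+(2D+1)L\lesssim e(x)$. The claim follows.

The function $e$ is the sum of a constant, the $2D$ outer neurons, and $-\sum_j\ell_j\chi_j$. The last function is admissible after division by a constant. Therefore
\begin{equation}\label{eq:d}
d(\nu)\lesssim\varepsilon+e(\nu)\lesssim\varepsilon+e(\mu)+\delta+I\lesssim\varepsilon+d(\mu)+\delta+I .
\end{equation}
Combining \eqref{eq:I}, \eqref{eq:W} and \eqref{eq:d}, we obtain
$$
W\le C\big(d(\mu)+\varepsilon+\Delta+KL\delta/\varepsilon\big)+C\sqrt{W\Delta}.
$$
Since $W$ is finite and $C\sqrt{W\Delta}\le W/2+C^2\Delta/2$, the theorem follows.
\end{proof}

\section{Applications}\label{sec:app}

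We first give a lower bound valid for all activation functions, and then three settings in which it is attained up to logarithms. In this section, constants and the meaning of ``large $N$'' may also depend on the parameters named in each statement.

\textbf{Lower bound.} Richter's theorem \cite{richter} states that for a probability measure $\mu$ and $\mu$-integrable functions $f_1,\dots,f_N$ there is a probability measure $\nu$ with at most $N+1$ atoms such that $f_i(\nu)=f_i(\mu)$ for all $i$. It has the following standard consequence.

\begin{proposition}\label{prop:lower}
Suppose that $\mu\in\P$ gives mass at most $Ar^s$ to every ball of radius $r$, for all $r>0$. Then for any $N$ integrable functions there is $\nu\in\P$ with the same $N$ integrals and $W(\mu,\nu)\ge\frac12(2A(N+1))^{-1/s}$.
\end{proposition}

\begin{proof}
Take $\nu$ from Richter's theorem and $r=(2A(N+1))^{-1/s}$. At least half of the mass of $\mu$ lies at distance at least $r$ from the atoms of $\nu$.
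\end{proof}

\textbf{Optimal rates.} Let $r_N(\mu)$ be the infimum, over layers of width at most $N$, of $\sup\{W(\mu,\nu):\nu\in\P,\ \delta(\mu,\nu)=0\}$.

\begin{corollary}\label{cor:rate}
(a) Let $\mu$ be supported on a subset of the unit ball which, for each $r\in(0,1]$, can be covered by $Ar^{-s}$ balls of radius $r$. Then, for large $N$,
$$
r_N(\mu)\lesssim(\log^6N/N)^{1/s}\ \text{ if }s>1,\qquad r_N(\mu)\lesssim\log^7N/N\ \text{ if }s=1 .
$$
(b) If $D\ge2$ and $\int\|x\|^pd\mu\le1$ for some $p>D/(D-1)$, then $r_N(\mu)\lesssim(\log^6N/N)^{1/D}$ for large $N$.
\end{corollary}

\begin{proof}
Put $M=N/\log^6N$.

(a) For $i=0,\dots,k$ take a covering by balls of radius $2^{-i}$ which meet the support, using the unit ball for $i=0$. Join each center of level $i\geq1$ to a center of level $i-1$ at distance at most $3\cdot2^{-i}$. A walk around this tree is a closed curve through the origin which passes within $2^{-k}$ of each point of the support. Its length is $\lesssim\sum_{i\le k}2^{i(s-1)}$. Apply Theorem \ref{thm:main} with $2^k$ comparable to $M^{1/s}$.

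(b) For $R=1,2,4,\dots$ with $R^p\le M$, put $\varepsilon_R=R(R^p/M)^{1/D}$. The construction in (a), rescaled, gives a closed curve through the origin which is $\varepsilon_R$-dense in the ball of radius $R$ and has length $\lesssim R^D\varepsilon_R^{1-D}=MR^{-p}\varepsilon_R$. Concatenate these curves. By Markov's inequality on dyadic shells,
$$
\int d_\Gamma\,d\mu+\frac LM\lesssim\sum_RR^{-p}\varepsilon_R+M^{-(p-1)/p}\lesssim M^{-1/D},
$$
because $1-p+p/D<0$. Apply Theorem \ref{thm:main}.
\end{proof}

By Proposition \ref{prop:lower}, it follows that $r_N(\mu)=N^{-1/s+o(1)}$ for \emph{each} compactly supported Ahlfors regular measure of dimension $s\ge1$. This includes measures with bounded densities on compact $s$-dimensional submanifolds, to which the two bounds apply directly.

\textbf{Incomplete data.} The model of \cite{smieja} uses a mixture of nondegenerate Gaussians $G_1,\dots,G_k$ with diagonal covariances. Let $J$ be the set of missing attributes of a point $x$, and $J'$ its complement. The point is represented by
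$$
F_S=\sum_ir_i\,\big(\text{unit mass at }x_{J'}\big)\otimes(G_i)_J ,
$$
where $(G_i)_J$ is the marginal of $G_i$ on the coordinates in $J$. The weights $r_i$ depend on $x$ and on a regularization parameter. We allow them to be any probability vector.

\begin{corollary}
Fix $G_1,\dots,G_k$ and $R>0$. For large $N$ there is one layer of width at most $N$ such that, for every incomplete point with $J\ne\emptyset$ and $\|x_{J'}\|\le R$ and every $\nu\in\P$,
$$
\delta(F_S,\nu)=0\quad\Longrightarrow\quad W(F_S,\nu)\lesssim N^{-1/|J|}\log^8N .
$$
Conversely, for every layer of width $N$ and every such point, some $\nu$ with $\delta(F_S,\nu)=0$ has $W(F_S,\nu)\gtrsim N^{-1/|J|}$.
\end{corollary}

\begin{proof}
The converse is Proposition \ref{prop:lower}. For the upper bound we give $\lfloor2^{-D}N\rfloor$ neurons to each $J$, so we may fix $J$. Let $s=|J|$, let $a=C_0\sqrt{\log N}$ with $C_0$ large, and let $M=\lceil(N/\log^{15/2}N)^{1/s}\rceil$.

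Consider the grid with $M$ points per side in $[-a,a]^J$. Its spacing is $\varepsilon=2a/(M-1)$. Fix a path which visits every grid point once by steps between neighbors, and let $\Gamma$ be its translate by $x_{J'}$. Then $L=(M^s-1)\varepsilon$. For large $N$, the pairs $(F_S,\Gamma)$ form a family $\A$ as in Section \ref{sec:layer}. Gaussian tail bounds give $\int d_\Gamma\,dF_S\lesssim\varepsilon$.

It remains to estimate $K$. Fix $j\in J$. A slab of width $\varepsilon$ with normal $\theta$ has $(F_S+\sigma_\Gamma)$-mass $\lesssim\min(1,\varepsilon/|\theta_j|)$. For $F_S$ this holds because the projection of each component has variance $\gtrsim\theta_j^2$. For $\sigma_\Gamma$ it holds because, among the $M$ points of a grid line in the $j$-th direction, only $O(1/|\theta_j|)$ lie within $\varepsilon$ of the slab. Summing over parallel slabs gives
$$
E_\varepsilon(\theta,\beta)\lesssim\min(1/\varepsilon,1/|\theta_j|).
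$$
For $|\beta|>4a\sqrt D$, the Gaussian tails also give $E_\varepsilon\lesssim\varepsilon\beta^{-2}+\varepsilon^{-1}e^{-c\beta^2}\lesssim\beta^{-2}$. Hence $K\lesssim a\log(1/\varepsilon)\lesssim\log^{3/2}N$, and so $KL\log^6N/N\lesssim\varepsilon$. Theorem \ref{thm:family} yields $W(F_S,\nu)\lesssim\varepsilon\lesssim N^{-1/s}\log^8N$.
\end{proof}

\textbf{Unknown measures.} The layer can be fitted to $\mu$ using responses alone.

\begin{corollary}
For large $N$ there are a fixed batch of at most $N/2$ neurons and a rule which selects at most $N/2$ further neurons from their responses, with the following property. If the rule is applied to a probability measure $\mu$ on the unit ball, then every $\nu\in\P$ which agrees with $\mu$ on both batches satisfies $W(\mu,\nu)\lesssim(\log^6N/N)^{1/D}$.
\end{corollary}

\begin{proof}
Let $\varepsilon=(\log^6N/N)^{1/D}$. Choose $O(\varepsilon^{-D})$ points $z'\in Z$ such that every $z$ with $|\beta|\le2$ satisfies $\|\theta-\theta'\|+|\beta-\beta'|\le\varepsilon$ for one of them. The first batch consists of the neurons of the tents $T_{4\varepsilon,z'}$.

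Suppose that $\mu'$ is a probability measure on the unit ball with the same responses as $\mu$ on this batch. For $z$ and $z'$ as above,
$$
\mu'\{|\theta^Tx-\beta|\le\varepsilon\}\le2T_{4\varepsilon,z'}(\mu')=2T_{4\varepsilon,z'}(\mu)\le2\mu\{|\theta^Tx-\beta|\le5\varepsilon\}.
$$
The left side vanishes when $|\beta|>2$. We convolve in $\beta$ with $\kappa_\varepsilon$, which changes by a bounded factor under shifts of size at most $5\varepsilon$. This gives $p_\varepsilon[\mu']\lesssim p_\varepsilon[\mu]$.

Fix a curve $\Gamma$ from the origin which is $\varepsilon$-dense in the ball and has length comparable to $\varepsilon^{1-D}$. The family of all pairs $(\mu',\Gamma)$ depends only on the first responses, and it has $K\lesssim1$. Theorem \ref{thm:family} supplies the second batch.
\end{proof}

More batches cannot improve the exponent. A sequential rule applied to the uniform distribution on the ball asks for $N$ responses, and it receives the same answers from the measure $\nu$ of Proposition \ref{prop:lower}.

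\section{Conclusion}

We replaced the continuum of neurons in the identification theorem of \cite{smieja} by a finite layer, with an explicit error bound and no additional assumption on the two measures. For regular measures of dimension at least one, and for incomplete data points, $N$ ReLU responses determine the input as accurately as any $N$ expectations can, up to logarithms.

The result has three limitations. The layer depends on the measure, on a family with moderate $K$, or on earlier responses. We have not optimized the logarithms or the dependence of the constants on $D$. Finally, the bound need not be sharp for every measure: for instance, it does not go below order $1/N$ for measures of dimension between zero and one.

\appendix

\section{Representation by tents}\label{app}

In this section we prove Proposition \ref{prop:ridge}. We first split an admissible function into band-limited pieces, and then write each piece as an integral of tents.

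Write $d=d_\Gamma$ and $\hat g(\xi)=\int g(x)e^{-i\xi^Tx}dx$. Fix a real radial Schwartz function $\phi$ with $\hat\phi=1$ on $\{\|\xi\|\le1\}$ and $\hat\phi=0$ outside $\{\|\xi\|\le2\}$, and put $\phi_\ell=\ell^{-D}\phi(\cdot/\ell)$. The function $\phi$ has integral one, and all its higher moments vanish.

\subsection{Band-limited pieces}

Let $h=\sum_jh_j$ be admissible. Let $Q_j$ denote convolution with $\phi_{2\ell_j}$, and put
$$
\lambda_j(x)=\ell_j\,(1+d(x)/\ell_j)^{-D-1}.
$$
Fix $i\le j$, and expand $h_i(x-y)$ in $y$ by Taylor's formula of degree $D+2$. The remainder is $\lesssim\|y\|^{D+3}\ell_i^{-D-2}$. If $d(x)>6\ell_i$, it vanishes unless $\|y\|\ge d(x)/2$. Integrating against $\phi_{2\ell_j}(y)$ and using the rapid decay of $\phi$, we get
$$
|h_i-Q_jh_i|\lesssim\ell_j^{D+3}\ell_i^{-D-2}(1+d/\ell_i)^{-D-1}\le\frac{\ell_j}{\ell_i}\,\lambda_j .
$$
Consequently $H_j=\sum_{i\le j}h_i$ satisfies $|H_j-Q_jH_j|\lesssim\lambda_j$. Define
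$$
g_j=Q_jH_j-Q_{j-1}H_{j-1}=h_j-(H_j-Q_jH_j)+(H_{j-1}-Q_{j-1}H_{j-1}),
$$
where terms with index $-1$ are zero. Each $g_j$ is a Schwartz function, and
\begin{equation}\label{eq:g}
\hat g_j=0\ \text{ outside }\{\|\xi\|\le1/\ell_j\},\qquad|g_j|\lesssim\lambda_j .
\end{equation}
Moreover, $|h-\sum_jg_j|=|H_n-Q_nH_n|\lesssim\varepsilon$.

\subsection{One piece}

Fix $j$ and write $g=g_j$ and $\ell=\ell_j$. Let $P_\ell(y)=c\,\ell(\ell^2+\|y\|^2)^{-(D+1)/2}$ be the Cauchy density on $\R^D$. All its one-dimensional projections have density $\kappa_\ell$.

Since $\ell\le L$, the point of the curve nearest to $x$ lies on an arc of parameter length $\ell$. This arc has $\sigma_\Gamma$-mass at least $\ell/L$ and stays within distance $d(x)+\ell$ of $x$. Hence
$$
P_\ell*\sigma_\Gamma\gtrsim\frac{\ell}{L}\,\ell^{-D}(1+d/\ell)^{-D-1},
$$
and \eqref{eq:g} gives
\begin{equation}\label{eq:gb}
|g|\lesssim L\ell^D\,P_\ell*\sigma_\Gamma,\qquad\|g\|_2^2\le\|g\|_\infty\|g\|_1\lesssim L\ell^{D+1}.
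\end{equation}

The function $\hat T(r)=(2\sin(r/2)/r)^2$ is smooth and positive on $[-2,2]$. Define $\psi:\R\to\R$ by
$$
\hat\psi(r)=c_D|r|^{D-1}\hat\phi(r\theta)/\hat T(r)\quad\text{for }|r|\le2,
$$
and $\hat\psi(r)=0$ otherwise. This does not depend on the unit vector $\theta$. For a suitable $c_D>0$, Fourier inversion in polar coordinates gives
$$
\phi(x)=\int(\psi*T)(\theta^Tx)\,d\theta=\int_Z\psi(\beta)\,T(\theta^Tx-\beta)\,dz .
$$
The function $\hat\psi$ has compact support and its second derivative is a finite measure, so $|\psi|\lesssim\kappa_1$. Also $|\hat\psi(r)|^2\lesssim|r|^{D-1}$.

By \eqref{eq:g} we have $g=g*\phi_\ell$. Inserting the formula for $\phi$, we obtain $g(x)=\int_Z\gamma_j(z)T_{\ell,z}(x)\,dz$ with
$$
\gamma_j(\theta,\beta)=\ell^{-D}\int g(y)\,\ell^{-1}\psi\Big(\frac{\beta-\theta^Ty}{\ell}\Big)dy .
$$
The first bound in \eqref{eq:gb}, together with $\kappa_\ell*\kappa_\ell=\kappa_{2\ell}\le2\kappa_\ell$, gives $|\gamma_j|\lesssim L\,p_\ell[\sigma_\Gamma]$.

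The Fourier transform of $\gamma_j$ in $\beta$ is $\ell^{-D}\hat\psi(\ell r)\hat g(r\theta)$. By Plancherel's theorem and the second bound in \eqref{eq:gb},
$$
\|\gamma_j\|_2^2\lesssim\ell^{-2D}\iint|\ell r|^{D-1}|\hat g(r\theta)|^2\,dr\,d\theta\lesssim\ell^{-D-1}\|g\|_2^2\lesssim L .
$$
This completes the proof of Proposition \ref{prop:ridge}. \qed

\end{document}
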